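# On Composing Proximal Maps: A Nonlinear Spectral Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

On the real line the composition of two proximal maps is again a proximal map, while in the plane it usually is not. We determine exactly which families of proximal maps on a separable Hilbert space can be averaged and composed at will without leaving the class of proximal maps. They are the families that can be simultaneously diagonalized, in an orthogonal frame that may depend on the input. No smoothness is assumed, and for linear maps the statement reduces to the spectral theorem. Two classifications follow. A positively homogeneous proximal map has this property iff it is a spectral integral of projectors onto convex cones. A family of real-analytic regularizers has it iff it is separable in the normal coordinates of an isoparametric submanifold.

## 1 Introduction

Proximal algorithms build complicated updates from simple ones by averaging and by composition. An average of proximal maps is always a proximal map [1, 2], so it still corresponds to a convex regularizer. A composition in general does not. Yu [3] begins his study of the identity $\mathsf P_{f+g}=\mathsf P_f\circ\mathsf P_g$ with this obstacle: proximal maps are closed under composition on $\mathbb R$ [3, Proposition 1], but not on $\mathbb R^2$ [3, Example 1]. Dimension one remains exceptional in his Theorems 2 and 4, where it admits decompositions that fail elsewhere; see also [4]. Further operations on proximal maps are studied in [5], and an implicit decomposition of $\mathsf P_{f+g}$ is given in [6].

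Some multivariate families, such as separable and radial functions, do behave like the real line. The same examples appear in optimal transport, where one looks for transport maps that remain optimal under composition [7, 8]. Nonlinear spectral theory supplies related structures. Zarantonello [9] built operators by integrating projectors onto convex cones, and [10, 11] obtain orthogonal decompositions from gradient flows of certain seminorms. To our knowledge, no description of all such families was known.

This paper gives that description, and it is a converse to Yu's proposition. *If averaging and composition never lead outside the proximal maps, then the whole family acts on everything reachable from a given input by scalar proximal maps in orthogonal coordinates.* The coordinates may vary with the input, like the eigenvectors of a matrix. This condition is also sufficient, with no assumption on how the coordinates vary.

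Section 2 collects the tools. We state the theorem in Section 3 and prove its two directions in Sections 3.1 and 3.2. Section 3.3 carries the one-dimensional decomposition rules of [3, 4] over to these families. Section 3.4 characterizes Zarantonello's spectral integrals intrinsically. Section 3.5 classifies the real-analytic families, which include examples that do not come from any matrix decomposition.

We write $\Gamma_0$ for the closed proper convex functions, $\iota_C$ for the $\{0,\infty\}$-valued indicator of $C$, and $\mathsf q=\frac12\|\cdot\|^2$. We abbreviate "positively homogeneous" to p.h. Relations between elements of $L^2$ are meant almost everywhere, and "between" includes the endpoints.

## 2 Preliminary

Let $\mathcal H$ be a real separable Hilbert space with orthonormal basis $(e_i)$. The proximal map of $f\in\Gamma_0$ is
$$\mathsf P_f(y)=\operatorname*{argmin}_x\ \tfrac12\|x-y\|^2+f(x).$$
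A map $P:\mathcal H\to\mathcal H$ is a proximal map iff it is nonexpansive and the gradient of a convex function [1, Corollary 10.c]. Equivalently, it is nonexpansive and cyclically monotone [12]. Proximal maps are therefore closed under convex combinations and pointwise limits, and on $\mathbb R$ they are the nondecreasing nonexpansive functions. Each satisfies
$$\|Px-Py\|^2+\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2.\tag{1}$$

"Differentiable" will mean Gâteaux differentiable. Let $\gamma$ be the law of $\sum_i2^{-i}N_ie_i$, where the $N_i$ are independent standard Gaussians. It has full support, and every Lipschitz map $\mathcal H\to\mathcal H$ is differentiable $\gamma$-a.e. [13]. Differentiability of a Lipschitz map can be tested on countably many directions, so the sets to which we apply Fubini's theorem are Borel.

A *loop* is a Lipschitz curve $c:[0,1]\to\mathcal H$ with $c(0)=c(1)$. A Lipschitz map $T$ is a gradient iff $\oint\langle T(c),dc\rangle=0$ for all loops. For Lipschitz maps $u,v$ from a rectangle $\Delta$ into $\mathcal H$, Stokes' formula, applied coordinatewise, gives
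$$\oint_{\partial\Delta}\langle u,dv\rangle=\iint_\Delta\big(\langle\partial_su,\partial_tv\rangle-\langle\partial_tu,\partial_sv\rangle\big)\,ds\,dt.\tag{2}$$

**Lemma 1.** *i). The derivative of a Lipschitz gradient is self-adjoint wherever it exists. For a proximal map it lies between $0$ and $\mathsf{Id}$.*

*ii). Let $P,Q$ be Lipschitz. If $Q$ and $P\circ Q$ are differentiable at $y$ and $DQ(y)$ is invertible, then $P$ is differentiable at $Qy$, with $DP(Qy)=D(P\circ Q)(y)\,DQ(y)^{-1}$.*

*Proof:* For i), restrict the potential to a plane. There Gâteaux and Fréchet differentiability agree for Lipschitz maps, and a second Fréchet derivative is symmetric. The bounds follow from monotonicity and nonexpansiveness. For ii), note that $P(Qy+tDQ(y)h)=P(Q(y+th))+o(t)$. ■

## 3 Main Results

Let $\mathcal F\subseteq\Gamma_0$ be an arbitrary family.

**Definition 1.** *Let $\mathcal S=\mathcal S(\mathcal F)$ be the smallest set of maps that contains $\mathsf{Id}$ and all $\mathsf P_f$, $f\in\mathcal F$, and is closed under convex combinations and composition. We call $\mathcal F$ compatible if every member of $\mathcal S$ is a proximal map.*

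All members of $\mathcal S$ are nonexpansive. The *orbit* of $x$ is
$$O(x)=\overline{\{Sx:S\in\mathcal S\}}.$$
It is the smallest closed convex set that contains $x$ and is mapped into itself by every $\mathsf P_f$, $f\in\mathcal F$. Let $L(x)$ be the closed linear span of $O(x)-O(x)$.

**Definition 2.** *A linear isometry $U:\mathcal H\to L^2(\Omega,\mu)$, not necessarily onto, diagonalizes $\mathcal F$ at $x$ if for each $f\in\mathcal F$ there are proximal maps $p_{f,\omega}$ of $\mathbb R$, measurable in $\omega$, such that*
$$(U\mathsf P_fz)(\omega)=p_{f,\omega}\big((Uz)(\omega)\big)\qquad\text{for all }z\in O(x).\tag{3}$$

**Theorem 1.** *The following are equivalent:*

*i). $\mathcal F$ is compatible;*

*ii). for every $x\in\mathcal H$, some isometry diagonalizes $\mathcal F$ at $x$.*

*If $\dim\mathcal H<\infty$, the isometry in ii) can be taken to be the coordinate map of an orthonormal basis of $\mathcal H$.*

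Linear proximal maps are compatible iff they commute, so Theorem 1 extends the simultaneous diagonalization of commuting positive operators. For nonlinear maps the frame must be allowed to depend on $x$.

**Example 1.** To verify ii), it suffices to place each $x$ in an invariant closed convex set on which the maps act coordinatewise.

- For separable functions, take the whole space.
- For the functions $\phi(\operatorname{dist}(\cdot,C))$, with $C$ a fixed closed convex set and $\phi$ convex and nondecreasing, take the segment from $x$ to its projection on $C$.
- For the functions $\operatorname{tr}\phi(X)$ of a symmetric matrix, take the matrices that are diagonal in an eigenbasis of $X$.
- For the functions $\alpha\max_ix_i$ with $\alpha>0$, take the cone of vectors ordered like $x$, say $z_1\ge\dots\ge z_n$. The proximal map sends $t_k=\sum_{i\le k}(z_i-z_{k+1})$, $k<n$, to $(t_k-\alpha)_+$ and lowers $\sum_iz_i$ by $\alpha$. These $n$ functionals are orthogonal. Compare the decompositions in [10, 11].

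Averaging cannot be dropped from Definition 1.

**Example 2.** On $\mathbb R^3$ consider the functions $\alpha\max_ix_i-\beta\min_ix_i$ with $\alpha,\beta\ge0$. Their proximal maps preserve weak inequalities between coordinates, so by [3, Theorem 1] any two of them satisfy $\mathsf P_f\circ\mathsf P_g=\mathsf P_{f+g}$. Thus they are closed under composition. However, near $(\frac12,0,-\frac12)$ the derivative of $\mathsf P_{\max}$ averages the first two coordinates, while that of $\mathsf P_{-\min}$ averages the last two. These operators do not commute, so the family is not compatible by Lemma 3 below.

We will use Definition 2 in a form that passes to limits.

**Lemma 2.** *$U$ diagonalizes $\mathcal F$ at $x$ iff, for all $S\in\mathcal S$ and $z,z'\in O(x)$,*
$$U(Sz-Sz')\ \text{ lies between }\ 0\ \text{ and }\ U(z-z').\tag{4}$$

*Proof:* Scalar proximal maps are closed under averaging and composition, so (3) extends to all of $\mathcal S$ and gives (4). Conversely, take a dense sequence $(z_i)$ in $O(x)$, and put $a_i=Uz_i$ and $b_i=U\mathsf P_fz_i$. Outside a null set, (4) gives $b_j\le b_i+(a_j-a_i)_+$ for all $i,j$. Hence
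$$p_{f,\omega}(t)=\inf_i\big[b_i(\omega)+(t-a_i(\omega))_+\big]$$
is finite, nondecreasing and nonexpansive, and sends $a_j(\omega)$ to $b_j(\omega)$. Density yields (3). ■

We call $Q\in\mathcal S$ *regular* if $Q=\varepsilon\mathsf{Id}+(1-\varepsilon)Q'$ for some proximal map $Q'\in\mathcal S$ and $\varepsilon\in(0,1]$. A regular map is Lipschitz and strongly monotone. It is thus a bijection with Lipschitz inverse, and its derivative is invertible wherever it exists. Convex combinations of regular maps are regular.

### 3.1 Necessity

We first compare derivatives at a single point.

**Lemma 3.** *Let $\mathcal F$ be compatible and $P,R\in\mathcal S$. Then $\oint\langle P(c),dR(c)\rangle=0$ for every loop $c$. Moreover, $DP(y)$ and $DR(y)$ commute for $\gamma$-a.e. $y$.*

*Proof:* Let $R_s=(1-s)\mathsf{Id}+sR$ with $0<s\le1$. Both $P\circ R_s$ and $P$ are gradients, so
$$\oint\langle P(R_sc),dc\rangle=0,\qquad\oint\langle P(R_sc),dR_s(c)\rangle=0.$$
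Together these give $\oint\langle P(R_sc),dR(c)\rangle=0$. Letting $s\to0$ proves the first claim.

Apply (2) to all rectangles in a plane parallel to $e_i$ and $e_j$. We get $\langle\partial_iP,\partial_jR\rangle=\langle\partial_jP,\partial_iR\rangle$ a.e. on that plane, and hence $\gamma$-a.e. by Fubini. Since the derivatives are self-adjoint, this says that each matrix entry of their commutator vanishes. ■

*Proof of Theorem 1, i) ⟹ ii):* We treat generic points first and then pass to the limit.

*Step 1: generic points.* Since its members are nonexpansive, $\mathcal S$ is separable and metrizable for pointwise convergence. Fix a countable dense set $\mathcal S_0$ of regular maps. For $\tau=(P,Q,R)\in\mathcal S_0^3$ and $s\in[0,1]$, put $V_s=sQ+(1-s)R$. By Lemma 1, for $\gamma$-a.e. $y$,
$$B_{\tau,s}(y):=DP(V_sy)=D(P\circ V_s)(y)\,DV_s(y)^{-1}$$
exists, is self-adjoint, and lies between $0$ and $\mathsf{Id}$. The right side involves only derivatives of members of $\mathcal S$ at the single point $y$. By Lemma 3, for fixed $(\tau,s)$ and $(\tau',s')$, the operators $B_{\tau,s}(y)$ and $B_{\tau',s'}(y)$ commute for $\gamma$-a.e. $y$.

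By Fubini, $\gamma$-a.e. $y$ is *good*, meaning that for all $\tau,\tau'$ these operators exist and commute for a.e. $(s,s')$. For good $y$, the strong integrals $A_\tau(y)=\int_0^1B_{\tau,s}(y)\,ds$ are commuting self-adjoint operators between $0$ and $\mathsf{Id}$. Integrating the derivative of the Lipschitz curve $s\mapsto P(V_sy)$ gives
$$PQy-PRy=A_\tau(y)(Qy-Ry).\tag{5}$$

*Step 2: all points.* Given $x$, choose good points $y_k\to x$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal K$ be the Hilbert space obtained from bounded sequences in $\mathcal H$ with the semi-inner product $\lim_{\mathcal U}\langle a_k,b_k\rangle$. Constant sequences embed $\mathcal H$ isometrically in $\mathcal K$, and a convergent sequence is identified with its limit.

The sequences $(A_\tau(y_k))_k$ define commuting self-adjoint operators $A_\tau$ on $\mathcal K$, between $0$ and $\mathsf{Id}$. By (5),
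$$PQx-PRx=A_\tau(Qx-Rx).$$
The smallest closed subspace that contains $\mathcal H$ and is invariant under all $A_\tau$ is separable. The linear spectral theorem identifies it with a space $L^2(\Omega,\mu)$ on which each $A_\tau$ multiplies by a $[0,1]$-valued function. Let $U$ be the restriction of this identification to $\mathcal H$. Then (4) holds for $S=P$, $z=Qx$, $z'=Rx$. By density it holds in general, and Lemma 2 applies.

If $\dim\mathcal H<\infty$, choose instead an orthonormal basis diagonalizing all $A_\tau(y_k)$ for each $k$. A subsequence of these bases converges, and (5) gives (4) in the limiting basis. ■

### 3.2 Sufficiency

Condition ii) controls derivatives only along orbits.

**Lemma 4.** *Let $U$ diagonalize $\mathcal F$ at $x$. Consider all derivatives $DS(z)$ that exist, with $S\in\mathcal S$ and $z\in O(x)$. They leave $L(x)$ invariant, and their restrictions to $L(x)$ commute.*

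*Proof:* Let $A=DS(z)$. For $w=z'-z''$ with $z',z''\in O(x)$,
$$Aw=\lim_{t\downarrow0}\frac{S(z+t(z'-z))-S(z+t(z''-z))}{t}.$$
Thus $Aw\in L(x)$, and $|UAw|\le|Uw|$ by (4). As $O(x)$ is convex, multiples of such $w$ are dense in $L(x)$, so both facts hold for all $w\in L(x)$.

For $w,w'\in L(x)$ we therefore have $|UAw+rUAw'|\le|Uw+rUw'|$ outside a null set, first for all rational $r$ and then for all real $r$. This forces $UAw\cdot Uw'=Uw\cdot UAw'$. Hence the ratios $UAw_i/Uw_i$, for a dense sequence $(w_i)$ in $L(x)$, agree wherever they are defined. They determine a bounded function $m$ with $UAw=m\,Uw$ on $L(x)$. Multiplication operators commute. ■

To reach directions transverse to the orbits, we slide a loop along the orbits until its circulation disappears.

*Proof of Theorem 1, ii) ⟹ i):* It suffices to show that $T=P\circ Q$ is a proximal map whenever $P,Q\in\mathcal S$ are. By taking limits we may assume that $Q$ is regular. For a loop $c$, put $\Phi(c)=\oint\langle T(c),dc\rangle$.

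*Step 1: symmetry along orbits.* Suppose that $T$ and $Q$ are differentiable at $z\in O(x)$. By Lemma 1, $DT(z)=BC$, where $B=DP(Qz)$ and $C=DQ(z)$ are positive self-adjoint operators and $C$ is invertible. Thus $DT(z)^*=C\,DT(z)\,C^{-1}$. By Lemma 4, $C$ preserves $L(x)$ and commutes there with $DT(z)$. Being self-adjoint and invertible, it maps $L(x)$ onto itself. Hence
$$\big(DT(z)-DT(z)^*\big)w=0\qquad\text{for all }w\in L(x).\tag{6}$$

*Step 2: $\Phi(Q\circ c)=\Phi(c)$.* Put $Q_s=(1-s)\mathsf{Id}+sQ$. By Fubini, for $\gamma$-a.e. $h$ the maps $Q$, $Q\circ Q_s$ and $T\circ Q_s$ are differentiable at $c_h(t)=c(t)+h$ for a.e. $(s,t)\in[0,1]^2$. By Lemma 1, $Q$ and $T$ are then differentiable at
$$z(s,t)=Q_s(c_h(t))\in O(c_h(t)).$$
Moreover, $\partial_sz=Qc_h(t)-c_h(t)\in L(c_h(t))$. Apply (2) with $u=T\circ z$ and $v=z$. The integrand is $\langle(DT-DT^*)\partial_sz,\partial_tz\rangle$, which vanishes a.e. by (6). So $\Phi(Q\circ c_h)=\Phi(c_h)$.

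Now let $h\to0$ through such values. The loops converge uniformly and their derivatives converge weakly in $L^2$, so the identity passes to the limit.

*Step 3: $\Phi=0$.* Let $c_k=Q^k\circ c$. By (1), a.e. on $[0,1]$,
$$\|\dot c_{k+1}\|^2+\|\dot c_k-\dot c_{k+1}\|^2\le\|\dot c_k\|^2.$$
Summing over $k$ shows that $\dot c_k-\dot c_{k+1}\to0$ in $L^2$. Since $P$ is a gradient and $T(c_k)=P(c_{k+1})$, we have $\oint\langle T(c_k),dc_{k+1}\rangle=0$. Therefore
$$\Phi(c)=\Phi(c_k)=\int_0^1\big\langle Tc_k(t)-Tc_k(0),\ \dot c_k(t)-\dot c_{k+1}(t)\big\rangle\,dt.$$
The first factor is bounded by the diameter of $c$, so the integral tends to zero.

*Step 4: convexity.* We now know that $T$ is a gradient. Wherever $T$ and $Q$ are differentiable, $DT=BC$ is a self-adjoint product of two positive operators, and so is positive. Integrating along $\gamma$-a.e. translate of a segment and using continuity shows that $T$ is monotone. It is thus a nonexpansive gradient of a convex function. ■

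### 3.3 One-Dimensional Rules in Any Dimension

On the line, any two increasing functions of the same variable are monotonically related. Compatible families inherit this property.

**Proposition 1.** *Let $\mathcal F$ be compatible and $P,Q\in\mathcal S$. Then $\{(Qx,Px):x\in\mathcal H\}$ is cyclically monotone.*

*Proof:* By taking limits, assume that $Q$ is regular. By Lemma 3, the Lipschitz map $P\circ Q^{-1}$ is a gradient $\nabla u$. The set $\Lambda$ of $\lambda\ge0$ for which $\mathsf q+\lambda u$ is convex is a closed interval containing $0$.

The gradient of $\mathsf q+\lambda u$ is $(Q+\lambda P)\circ Q^{-1}$, a bijection with Lipschitz inverse. For $\lambda\in\Lambda$ the conjugate function therefore has a Lipschitz gradient, so $\mathsf q+\lambda u$ is strongly convex. As $\nabla u$ is Lipschitz, slightly larger $\lambda$ also lie in $\Lambda$. Hence $\Lambda=[0,\infty)$, and $u$ is convex. ■

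In the language of [7, 8], $(Q(X),P(X))$ is an optimal coupling for the quadratic cost, for every square-integrable random vector $X$.

The next two rules hold for all scalar functions [3, Theorems 2 and 4], but fail for general functions in higher dimension.

**Corollary 1.** *Let $\mathcal F$ be compatible and closed under positive multiples, and let $f,g\in\mathcal F$ with $f+g\not\equiv\infty$. Then $\mathsf P_{f+g}=\mathsf P_f\circ\mathsf P_g$ in each of the following cases:*

*i). $f$ is an indicator;*

*ii). $\mathsf q\in\mathcal F$, $g$ is p.h., and $f$ is minimized at $0$.*

*Proof:* Let $h^\varepsilon$ be the Moreau envelope of $h$ with gradient $(\mathsf{Id}-\mathsf P_{\varepsilon h})/\varepsilon$. As $\varepsilon\downarrow0$ it increases to $h$, so $\mathsf P_{k+h^\varepsilon}\to\mathsf P_{k+h}$ pointwise whenever $k,h,k+h\in\Gamma_0$ [14, Chapter 3]. With $\delta=\varepsilon/(1+\varepsilon)$, the optimality condition reads
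$$w=\mathsf P_{k+h^\varepsilon}y\iff w=\mathsf P_{\delta k}\big(\delta y+(1-\delta)\mathsf P_{\varepsilon h}w\big).\tag{7}$$
Taking $k=0$, the contraction principle shows that $\mathsf P_{h^\varepsilon}$ preserves orbits for $h\in\mathcal F$. Fix $y$, and let $U$ diagonalize $\mathcal F$ at $y$.

i). Put $x=\mathsf P_{g^\varepsilon}y$, $z=\mathsf P_fx$ and $T=\delta y+(1-\delta)\mathsf P_{\varepsilon g}$. Since $Tx=x$, the function $UTz$ lies between $Ux$ and $Uz$. The map $\mathsf P_f$ sends both $x$ and $z$ to $z$, so monotonicity of $p_{f,\omega}$ gives $\mathsf P_fTz=z$. By (7), $z=\mathsf P_{f+g^\varepsilon}y$. Let $\varepsilon\downarrow0$.

ii). Put $x=\mathsf P_gy$, $v=y-x$ and $z=\mathsf P_{f^\varepsilon}x$. Since $\mathsf q\in\mathcal F$, we have $0\in O(y)$. From $z=\delta x+(1-\delta)\mathsf P_{\varepsilon f}z$, $\mathsf P_{\varepsilon f}0=0$ and (4), it follows that $Uz$ lies between $\delta Ux$ and $Ux$. The three points
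$$\delta x+\delta v,\qquad z+\delta v=\delta y+(1-\delta)\mathsf P_{\varepsilon f}z,\qquad x+\delta v$$
belong to $O(y)$. As $v\in\partial g(x)=\partial g(\delta x)$, the map $\mathsf{Id}-\mathsf P_{\delta g}$ equals $\delta v$ at the first and the third. It acts by nondecreasing scalar functions, so it equals $\delta v$ at the second as well. By (7), $z=\mathsf P_{g+f^\varepsilon}y$. Let $\varepsilon\downarrow0$. ■

### 3.4 Homogeneous Maps

We use the following form of Zarantonello's construction [9]. A *conical spectral measure* assigns to each Borel set $B\subseteq[0,1]$ the projector $E_B$ onto a closed convex cone $K_B$, in such a way that

- $E_{[0,1]}=\mathsf{Id}$ and $E_B\circ E_{B'}=E_{B\cap B'}$;
- for each $x$, the map $B\mapsto E_Bx$ is countably additive and takes orthogonal values on disjoint sets.

Integrals $\int h\,dE$ of bounded Borel functions are defined pointwise in $x$. The next theorem identifies the maps that can be synthesized in this way.

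**Theorem 2.** *Let $P=\mathsf P_f$ be p.h. Then $\{f\}$ is compatible iff $P=\int_{[0,1]}\lambda\,dE(\lambda)$ for a conical spectral measure $E$.*

*Proof:* ⇐: The product rule gives $K_{B'}\subseteq K_B$ if $B'\subseteq B$. It also puts $K_{B'}$ in the polar cone $K_B^\circ$ if $B'\cap B=\emptyset$. For bounded Borel $k\ge0$, the vectors $\int_Bk\,dEx\in K_B$ and $\int_{B^c}k\,dEx\in K_B^\circ$ are orthogonal. By Moreau's decomposition, the first is the projection of their sum onto $K_B$. Hence
$$\Big(\int h\,dE\Big)\circ\Big(\int k\,dE\Big)=\int hk\,dE.$$
The maps $\int h\,dE$ with $0\le h\le1$ are thus closed under averaging and composition. Each is a limit of convex combinations of projectors, hence a proximal map.

⇒: *Step 1: $P$ is linear on orbits.* By homogeneity, adding $\iota_{\{0\}}$ to the family only produces maps $cS$ with $c\in[0,1]$ and $S\in\mathcal S(\{f\})$. So we may work with the compatible family $\{f,\iota_{\{0\}}\}$, whose orbits contain $0$.

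Let $U$ diagonalize it at $x$. By (4), $UPx=\lambda\,Ux$ for a function $0\le\lambda\le1$, and $Uz$ lies between $0$ and $Ux$ for all $z\in O(x)$. Since $P(tx)=tPx$ for $t\in[0,1]$, the scalar map $p_{f,\omega}$ is multiplication by $\lambda(\omega)$ on that interval. Thus $UPz=\lambda\,Uz$ on $O(x)$. Consequently, on the cone generated by $O(x)$, the map $P$ agrees with a self-adjoint operator $0\le A_x\le\mathsf{Id}$ on $L(x)=\overline{\operatorname{span}}\{P^jx:j\ge0\}$.

For bounded Borel $h$ on $[0,1]$, define $h[P]x=h(A_x)x$. If $h(t)=\sum c_jt^j$, then $h[P]=\sum c_jP^j$. Also,
$$z\in L(x)\ \text{ and }\ P^jz=A_x^jz\ \text{ for all }j\quad\Longrightarrow\quad h[P]z=h(A_x)z,\tag{8}$$
because $A_z$ is then a restriction of $A_x$.

*Step 2: positivity.* We claim that for every bounded Borel $k\ge0$,
$$k[P]\text{ is monotone},\qquad P\big(k(A_x)x\big)=A_xk(A_x)x\quad\text{for all }x.\tag{9}$$
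First let $k$ be a polynomial that is positive on $[0,\infty)$. By Pólya's theorem [15, Theorem 56], $k=k_1/k_2$, where $k_2=(1+t)^N$ and $k_1$ has nonnegative coefficients. Each $k_i[P]$ is a positive multiple of a member of $\mathcal S$, which is regular for $i=2$.

Given $x$, let $y=k_2[P]^{-1}x$. Then $x$ lies in the cone generated by $O(y)$, and (8) gives
$$k[P]x=k(A_y)k_2(A_y)y=k_1[P]y.$$
So $k[P]=k_1[P]\circ k_2[P]^{-1}$, which is monotone by Proposition 1. The vector $k[P]x$ lies in the same cone, where $P$ agrees with $A_y$. As $A_y$ extends $A_x$, this proves (9) for $k$.

Such polynomials approximate every nonnegative continuous function uniformly on $[0,1]$. Both parts of (9) survive bounded pointwise limits of $k$, so the claim follows.

*Step 3: the projectors.* By (8) and (9), $h[P]\circ k[P]=(hk)[P]$ whenever $k\ge0$. Put $E_B=\mathbf 1_B[P]$. The product rule is then immediate. Additivity, orthogonality and $P=\int\lambda\,dE$ follow from the spectral theorem for $A_x$.

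It remains to show that $E_B$ is a conical projector. Let $z$ and $w$ lie in the ranges of $E_B$ and $E_{B^c}$, respectively. Then $E_Bz=z$ and $E_B(tw)=0$ for $t>0$. Monotonicity gives $\langle z,z-tw\rangle\ge0$ for all $t>0$, so $\langle z,w\rangle\le0$. Let $K_B$ be the closed convex cone generated by the range of $E_B$. Then $x=E_Bx+E_{B^c}x$ is an orthogonal decomposition in $K_B+K_B^\circ$, so $E_B$ is the projector onto $K_B$. ■

### 3.5 Analytic Functions

For analytic regularizers we can determine how the frame moves. A submanifold $M\subseteq\mathbb R^n$ is *isoparametric* if its normal bundle is flat and its principal curvatures along each parallel normal field are constant. We allow $M$ to be a point. Spheres are examples, as is the set of symmetric matrices with a given simple spectrum.

We use two results of Terng [16, 17]; see also [18]. Every isoparametric submanifold is locally an open part of a complete connected one. A complete connected one is closed and real-analytic, and has a global parallel orthonormal normal frame $\nu_1,\dots,\nu_r$. Given such a frame, write
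$$J_m(\xi)=m+\sum_{i=1}^r\xi_i\nu_i(m),\qquad m\in M,\ \xi\in\mathbb R^r.$$

**Theorem 3.** *A family $\mathcal F$ of real-analytic convex functions $\mathbb R^n\to\mathbb R$ is compatible iff there is a complete connected isoparametric submanifold $M$, with a parallel orthonormal normal frame, such that each $f\in\mathcal F$ has the form*
$$f(J_m(\xi))=\sum_{i=1}^rf_i(\xi_i)\qquad\text{for all }m\in M,\ \xi\in\mathbb R^r.\tag{10}$$

*Proof:* ⇐: Since $M$ is closed, every point lies in some affine normal space $J_m(\mathbb R^r)$. Since the frame is parallel, the derivative of $J_m(\xi)$ in $m$ maps $T_mM$ into itself. It is invertible for a dense set of $\xi$, as its determinant is a polynomial equal to $1$ at $\xi=0$. By (10) and continuity, $\nabla f$ is orthogonal to $T_mM$ all along $J_m(\mathbb R^r)$. So $\mathsf P_f$ preserves this space and acts there by the maps $\mathsf P_{f_i}$. Apply Theorem 1.

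⇒: *Step 1: flat pieces.* All members of $\mathcal S$ are analytic, since $\mathsf P_f=(\mathsf{Id}+\nabla f)^{-1}$ is. The orbit $O(x)$ has nonempty interior in $\Sigma(x)=x+L(x)$. By Theorem 1, Lemma 4 and analytic continuation, all $S\in\mathcal S$ preserve $\Sigma(x)$ and act on it coordinatewise in one orthonormal basis of $L(x)$.

On the relatively open set $\mathsf P_f(\Sigma(x))$ we have $\nabla f=\mathsf P_f^{-1}-\mathsf{Id}$. By analytic continuation again, $\nabla f$ is tangent to $\Sigma(x)$, and $f|_{\Sigma(x)}$ is separable in that basis.

*Step 2: a flat normal bundle.* Choose $x_0$ with $r=\dim L(x_0)$ maximal. If $r=0$ or $r=n$, we can take $M$ to be a point, so assume otherwise. Each field $X_S=S-\mathsf{Id}$ is a gradient. Choose $r$ of them that form a basis of $L(x_0)$, and hence of $L(x)$ for nearby $x$. Let $M_0$ be a small connected piece of the common level set of their potentials through $x_0$. Its normal space at $m$ is $L(m)$.

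The symmetric operator $DX_S(m)$ preserves $L(m)$, hence also $T_mM_0$. This says that every $X_S$ is a parallel normal field on $M_0$. So the normal bundle is flat, and the basis of Step 1 at $x_0$ extends to a parallel frame $(\nu_i)$. In this frame each $X_S$ has constant coefficients.

Write
$$\hat S(\xi)=J_{x_0}^{-1}SJ_{x_0}(\xi)=(s_1(\xi_1),\dots,s_r(\xi_r)).$$
Then $Sm=J_m(\hat S(0))$ for $m\in M_0$. Applying this to $S\circ R$ gives
$$S(J_m(\xi))=J_m(\hat S(\xi))\tag{11}$$
for $\xi=\hat R(0)$, $R\in\mathcal S$. These points form a convex set with nonempty interior, so (11) holds for all $\xi$.

*Step 3: curvatures give invariant hyperplanes.* The operators $D\nu_i(m)$ on $T_mM_0$ are linear combinations of the $DX_S(m)$. They are symmetric, and they commute by Lemma 3 and continuity. Let $v$ be a common eigenvector, with $D\nu_i(m)v=a_iv$, and put $\ell(\xi)=1+\langle a,\xi\rangle$. Differentiating (11) in the direction $v$ gives
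$$\ell(\xi)\,DS(J_m(\xi))v=\ell(\hat S(\xi))\,v.$$
If $a\ne0$, every $\hat S$ therefore maps the hyperplane $\{\ell=0\}$ into itself.

*Step 4: only countably many $a$ have this property.* Let $I=\{i:a_i\ne0\}$. Differentiating along the hyperplane gives
$$s_i'(\xi_i)=s_j'(\xi_j)\qquad\text{for }i,j\in I,\ \ell(\xi)=0.\tag{12}$$
Suppose first that $s_i$ is affine for every $S$ and every $i\in I$. Then $\ell\circ\hat S=s_i'(0)\,\ell$ for $i\in I$, and so $\langle a,\hat S(0)\rangle=s_i'(0)-1$. The vectors $\hat S(0)$ span $\mathbb R^r$, so $a$ is determined by any one index $i\in I$. This gives at most $r$ possibilities.

Otherwise some $s_i$ with $i\in I$ is not affine. Fix one such $S$ for each index $i$ that admits one. Now $|I|\le2$, since a third index would let $\xi_i$ and $\xi_j$ vary independently in (12). If $I=\{i\}$, then $-1/a_i$ is one of the countably many fixed points of $s_i$.

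If $I=\{i,j\}$, the affine bijection $\theta(t)=-(1+a_it)/a_j$ determines $a$ and satisfies $s_j\circ\theta=\theta\circ s_i$. Any two solutions differ by an element of the closed group of affine bijections commuting with $s_i$. If this group were not discrete, it would have a nonzero infinitesimal generator $\alpha t+\beta$, with
$$s_i'(t)(\alpha t+\beta)=\alpha s_i(t)+\beta.$$
Differentiating gives $s_i''=0$, a contradiction. So the group is discrete, hence countable.

*Step 5: extension.* The ordered principal curvatures along a parallel normal field are continuous on $M_0$, and by Step 4 they take countably many values. They are therefore constant, and $M_0$ is isoparametric. After shrinking it, extend it and its frame to a complete connected $M$.

By Step 1, $f(J_m(\xi))$ has zero derivative in $m$ on $M_0$ and is separable at $m=x_0$. Analytic continuation on $M\times\mathbb R^r$ gives (10). ■

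**Remark 1.** Analyticity cannot be weakened to $C^\infty$. Let $C\subset\mathbb R^2$ be a solid ellipse that is not a disc, and let $\phi$ be smooth, convex, strictly increasing on $[0,\infty)$ and flat at $0$. By Example 1, the smooth function $\phi(\operatorname{dist}(\cdot,C))$ forms a compatible family. It is neither separable nor radial about a point, which are the only possibilities for (10) in the plane.

The structure theory of isoparametric submanifolds turns Theorem 3 into a list. After a translation, $M$ is an orthogonal product of a linear subspace and compact irreducible factors $M_j$. Each $M_j$ spans a subspace $V_j$ and lies in a sphere about its origin. A normal space $\Sigma_j$ of $M_j$ in $V_j$ carries an irreducible finite reflection group $W_j$. Its orbits are the intersections of $\Sigma_j$ with the parallel manifolds $\{J_m(\xi):m\in M_j\}$ [16, 18].

If $\dim\Sigma_j=1$, then $M_j$ is a sphere. If $\dim\Sigma_j=2$, it is a hypersurface of a sphere with $d$ distinct principal curvatures, and $W_j$ is dihedral of order $2d$. If $d=3$ [19] or $\dim\Sigma_j\ge3$ [20], it is a principal orbit of the isotropy representation of a symmetric space.

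**Corollary 2.** *In Theorem 3, $M$ can be taken to be a point or a product of factors of the following kinds:*

*i). round spheres;*

*ii). principal isotropy orbits of symmetric spaces with Weyl group of type $A$, $B$ or $D$;*

*iii). isoparametric hypersurfaces of spheres with four distinct principal curvatures.*

*Proof:* The functions are constant along the linear factor, so it can be replaced by a point. On a normal space $\Sigma$ of $M$ they are separable and invariant under $W=\prod_jW_j$. Hence $W$ permutes the maximal joint eigenspaces of all their Hessians on $\Sigma$.

An axis on which some $f_i''$ is nonconstant is such an eigenspace by itself. So $W$ acts by signed permutations on the span $\Sigma'$ of these axes. On each remaining eigenspace all Hessians are constant scalars, and $W$ preserves that eigenspace.

Each $\Sigma_j$ is an irreducible $W$-module of multiplicity one, so it lies in $\Sigma'$ or in one of the remaining eigenspaces. In the latter case, every $f$ depends on the $V_j$-component only through an additive multiple of its squared norm, and $M_j$ can be replaced by a point. In the former case, $W_j$ is an irreducible reflection subgroup of a signed permutation group, hence of type $A$, $B$ or $D$. The results quoted above finish the proof. ■

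Kind i) accounts for radial functions and the spectral functions of the second-order cone. Kind ii) includes the eigenvalue and singular value decompositions of real, complex and quaternionic matrices. Kind iii) also occurs.

**Example 3.** Let $A_0,\dots,A_k$ be symmetric matrices with $A_iA_j+A_jA_i=2\delta_{ij}\mathsf{Id}$, and put
$$f(x)=\|x\|^4+\sum_i\langle A_ix,x\rangle^2.$$
For a unit vector $c$, the matrix $A_c=\sum_ic_iA_i$ is an involution. Let $x_\pm$ be the components of $x$ in its eigenspaces. Then $f(x)=\max_c2(\|x_+\|^4+\|x_-\|^4)$, so $f$ is convex.

Given $x$, choose $c$ so that $(\langle A_ix,x\rangle)_i$ is a multiple of it. For $b\perp c$, the matrix $A_b$ swaps the two eigenspaces and $\langle A_bx_+,x_-\rangle=0$. Hence on the span of $x_+$ and $x_-$,
$$\nabla f(z)=8\|z_+\|^2z_++8\|z_-\|^2z_-.$$
By Theorem 1, the positive multiples of $f$ and $\mathsf q$ form a compatible family. The level sets of $f$ in the unit sphere are the hypersurfaces of Ferus, Karcher and Münzner [21]. Infinitely many of these are not orbits of any group of isometries.

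## 4 Conclusion

Proximal maps can be averaged and composed freely exactly when they are scalar proximal maps in an input-dependent orthogonal frame. This explains the special role of dimension one in [3] and extends its decomposition rules to such families. It also yields complete descriptions for a homogeneous map and for analytic families. Families closed under composition alone are more varied, as Example 2 shows, and we leave their classification open.
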